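\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\coloneqq}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pass}{\textsf{pass}}

\title{Exact Reductions to Coarse Correlated Equilibrium by Splitting Players:\\ Closed-Form Fixed Points Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any collection of no-external-regret learners approaches the set of coarse correlated equilibria (CCE). The standard dynamics for stronger correlated solution concepts also compute a fixed point at every iteration. Farina, Celli, and Sandholm (2021) found that this fixed point has a closed form for extensive-form coarse correlated equilibrium (EFCCE), and argued that EFCCE is therefore closer to CCE than to extensive-form correlated equilibrium (EFCE). We turn that argument into a characterization.

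A \emph{split} replaces a player with finitely many agents. Their payoffs depend only on their joint action and on that player's utility, and a fixed memoryless rule maps their joint action to a strategy. Let $\Phi$ be a finite set of affine deviations on a polytope. We prove that some split turns every CCE into a $\Phi$-equilibrium if and only if mixtures of the deviations have a \emph{closed-form} fixed point. By this we mean a rational function of the mixture weights whose denominator is a product of nonnegative linear forms, and whose numerator has nonnegative multiples of strategies as coefficients.

EFCCE has such an exact split, with one agent per information set. EFCE has one if and only if no information set of the player has more than two actions. In particular, correlated equilibrium with three actions has none. For every fixed tree with three or more actions at some information set, $\Theta(\log^2(1/\epsilon))$ agents are necessary and sufficient for EFCE with error $\epsilon$, whereas the known telescoping argument uses order $1/\epsilon$. Our upper bound on the number of agents is polynomial in the size of the tree; we do not bound the time needed to evaluate their payoffs.
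\end{abstract}

\section{Introduction}

Correlated solution concepts describe play that is coordinated by a mediator. In a \emph{correlated equilibrium} (CE), no player gains by departing from a recommendation after reading it \citep{aumann}. In a \emph{coarse correlated equilibrium} (CCE), no player gains by committing to a fixed action in advance \citep{moulin}. The coarse notion is the easier one to learn. Any no-external-regret algorithms approach it, even if they reveal only sampled actions. The standard dynamics for CE also use external-regret minimizers, but they assemble the mixed strategies of those minimizers into a Markov chain and play its stationary distribution \citep{blum}.

That step has a cost beyond running time. The utility vector that each minimizer receives now depends on its own strategy, so the minimizers are no longer the players of a game, and theorems about CCE do not apply to them. For example, after \citet{dfg} proved near-optimal convergence to CCE, the corresponding results for stronger concepts needed separate analyses \citep{anagnostides22a,anagnostides23}.

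Extensive-form games offer a hierarchy of such concepts. Every extensive-form correlated equilibrium \citep[EFCE;][]{vonstengel} is an extensive-form coarse correlated equilibrium \citep[EFCCE;][]{farina20}, and every EFCCE is a CCE of the normal form. The dynamics of \citet{celli} and \citet{farina22} for EFCE solve Markov chains. \citet{source} showed that for EFCCE a top-down formula suffices, and concluded that, for the purposes of learning, EFCCE belongs with CCE rather than with EFCE. Their conclusion rests on a comparison of particular algorithms. It gives no reduction from EFCCE to CCE, and it rules out none from EFCE. This leads to our question: \emph{which correlated solution concepts are simply the CCEs of a larger game, built without pooling the players' utilities?}

We study this question for \emph{splits}. A split replaces a player with finitely many agents, pays the agents as a function of their joint action and of that player's utility, and translates their joint action into a strategy by a fixed rule. It is \emph{exact} if the absence of external regret among the agents implies the absence of the stronger regret for the player. Our results are the following.
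\begin{itemize}
\item A finite set of affine deviations on a polytope has an exact split if and only if it has a closed-form fixed point, in the sense of Definition~\ref{def:closed} (Theorem~\ref{thm:main}). On a simplex, when the constant deviations are included, this happens exactly when a certain determinant factors into linear forms (Corollary~\ref{cor:det}).
\item EFCCE has an explicit exact split with one agent per information set (Theorem~\ref{thm:efcce}). The EFCCEs of any game are exactly the projections of the CCEs of the split game.
\item EFCE has an exact split if and only if each information set of the player has at most two actions. For every other fixed tree, the number of agents needed for error $\epsilon$ is $\Theta(\log^2(1/\epsilon))$ (Theorems~\ref{thm:lower} and~\ref{thm:efce}). This includes CE with any fixed number $n\ge3$ of actions. The lower bound holds however many actions the agents have.
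\end{itemize}
The impossibility results concern splits only. They do not cover procedures that keep their own state across iterations, or that combine the agents' mixed strategies nonlinearly.

\medskip\noindent\textbf{Related work.}
The closest work is that of \citet{source}, whose formula motivates our notion of closed form; see also \citet{anagnostides22b}. \citet{gordon} construct phi-regret minimizers from fixed points, and \citet{hazan} show conversely that phi-regret minimizers can compute approximate fixed points. That equivalence is computational, and it does not separate EFCCE from EFCE. \citet{dann} study rate-preserving reductions between approachability and regret, and \citet{anagnostides26} minimize linear swap regret through response-based approachability.

If utilities may be pooled, an exact reduction is classical. \citet{hart} obtain CE from a zero-sum game between a mediator, who chooses a joint action profile, and a deviator. The payoffs of that game involve the utilities of all players. Our necessity proof borrows their step of turning dual multipliers into a product distribution, which is also used by \citet{papadimitriou}. Without pooling, the best general split we know of follows from the telescoping idea of \citet{dagan}, \citet{peng}, and \citet{zhang}. It uses order $1/\epsilon$ agents, and we recall it in Section~\ref{sec:splits}.

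Several of our tools come from other areas. Matrix families whose eigenvalues are linear in the mixture weights go back to \citet{motzkin}, and Markov chains of this kind are studied by \citet{brown}. Our closed forms can be read as Bernoulli factories that use a bounded number of samples \citep{nacu,niazadeh}. The rate $\log^2(1/\epsilon)$, and the geometrically spaced poles that attain it, are familiar from rational approximation \citep{newman}.

\section{Preliminaries}

We write $[k]\defeq\{1,\dots,k\}$, and $\Delta^n$ for the set of probability vectors with $n$ entries. Logarithms are natural.

\subsection{Extensive-Form Games}

We consider finite games with perfect recall, and describe the decision problem of one player.

\medskip\noindent\textbf{Sequences.}
The player has a set $\cI$ of information sets, and actions $\cA(I)$ at each $I\in\cI$. The set $\Sigma$ of \emph{sequences} consists of the pairs $(I,a)$ with $a\in\cA(I)$, and of the empty sequence $\varnothing$. The last sequence of the player before $I$ is denoted by $\sigma(I)$. Information sets and sequences form a tree, whose ancestor order is $\preceq$. We let $D$ be the largest number of information sets on a path.

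\medskip\noindent\textbf{Sequence-form strategies.}
The strategy polytope is
\[
\cQ\defeq\Big\{x\in\bbR_{\ge0}^{\Sigma}: x[\varnothing]=1,\ \sum_{a\in\cA(I)}x[(I,a)]=x[\sigma(I)]\ \text{ for all }I\in\cI\Big\}.
\]
Its vertices are the deterministic strategies. We write $\Pi_I$ for the deterministic strategies of the subtree rooted at $I$, padded with zeros, and call them \emph{continuations}. The vectors $x|_I$ and $x|_\sigma$ keep the entries of $x$ at or below $I$ and $\sigma$, respectively, and are zero elsewhere.

\medskip\noindent\textbf{Deviations.}
For $\hat\pi\in\Pi_I$ and $a\in\cA(I)$, the \emph{coarse trigger deviation} and the \emph{trigger deviation} are the maps
\[
\phi_{I\to\hat\pi}(x)\defeq x-x|_I+x[\sigma(I)]\,\hat\pi,
\qquad
\phi_{(I,a)\to\hat\pi}(x)\defeq x-x|_{(I,a)}+x[(I,a)]\,\hat\pi .
\]
With a single information set, the nontrivial trigger deviations are the \emph{internal deviations} on $\Delta^n$. Each of them moves the mass of one action to another action.

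\subsection{Phi-Regret and Phi-Equilibria}

Let $\cX$ be a polytope, and let $\cU$ be the polytope of affine functions $u:\cX\to[-1,1]$. Throughout, $\Phi$ is a finite nonempty set of affine maps $\cX\to\cX$. The \emph{gain} of $\phi\in\Phi$ is
\[
G_\phi(x,u)\defeq u(\phi(x))-u(x).
\]
The \emph{$\Phi$-regret} of strategies $x^1,\dots,x^T$ against utilities $u^1,\dots,u^T$ is $\max_{\phi\in\Phi}\sum_tG_\phi(x^t,u^t)$. External regret is the case in which $\Phi$ consists of the constant maps onto vertices.

In a game, each player has a strategy polytope and a set of deviations. Utilities lie in $[-1,1]$ and are affine in each player's strategy. Thus the strategies of the opponents determine an element of each player's set $\cU$. A distribution over profiles of vertices is an \emph{$\epsilon$-$\Phi$-equilibrium} if no deviation of any player has expected gain above $\epsilon$. We omit $\epsilon$ when it is zero. Constant, coarse trigger, trigger, and internal deviations give CCE, EFCCE, EFCE, and CE, respectively \citep{source,farina22}.

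\section{Splits and Relationship with CCE}\label{sec:splits}

In this section we define splits and give a dual description of their error. We then show that splits reduce $\Phi$-equilibria to CCEs.

\subsection{Splitting a Player}

\begin{definition}[Split]\label{def:split}
A \emph{split} with $k\ge1$ agents consists of finite action sets $S_1,\dots,S_k$, an output map $p:S\to\cX$ on $S\defeq\prod_jS_j$, and payoffs $w_j:S\times\cU\to\bbR$ that are affine in $u$. The gain of agent $j$ from switching to $b\in S_j$ is
\[
D_j^b(s,u)\defeq w_j((b,s_{-j}),u)-w_j(s,u).
\]
The split has \emph{error $\epsilon$} for $\Phi$ if, for every finitely supported distribution of $(s,u)$,
\[
\bbE\, D_j^b(s,u)\le0\ \text{ for all }j,b
\qquad\Longrightarrow\qquad
\bbE\, G_\phi(p(s),u)\le\epsilon\ \text{ for all }\phi\in\Phi .
\]
It is \emph{exact} if it has error $0$.
\end{definition}

The definition asks no more than is needed for the split to work in every game. Any distribution of $(s,u)$ can arise in a two-player game in which an indifferent opponent chooses $u$.

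As an example, fix $x_0\in\cX$. Let agent $j$ choose $\phi_j\in\Phi$, set $x_j\defeq\phi_j(x_{j-1})$, and pay that agent $u(x_j)$. Output the average of $x_0,\dots,x_{k-1}$. Then
\[
G_\phi(p(s),u)=\frac1k\sum_{j}D_j^\phi(s,u)+\frac{u(x_k)-u(x_0)}k,
\]
so this \emph{telescoping split} has error $2/k$. The error of any split can be certified by a pointwise bound of this kind. All omitted proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:cert}
A split has error $\epsilon$ if and only if there are weights $y_j^\phi(b)\ge0$ such that
\begin{equation}\label{eq:cert}
G_\phi(p(s),u)\le\epsilon+\sum_{j\in[k]}\sum_{b\in S_j}y_j^\phi(b)\,D_j^b(s,u)
\qquad\text{for all }\phi\in\Phi,\ s\in S,\ u\in\cU .
\end{equation}
\end{lemma}

We call such weights a \emph{certificate}. A split has \emph{transfer constant} $C$ if its payoffs lie in $[-1,1]$ and it has a certificate with $\sum_by_j^\phi(b)\le C$ for all $j$ and $\phi$. After its payoffs are rescaled, every split has a finite transfer constant.

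\subsection{The Split Game}

Suppose that every player of a game is split. The \emph{split game} is the finite game among all the agents. An agent receives $w_j(s,u)$, where $s$ is the joint action of the agents of its own player, and $u$ is the utility that the outputs of the other players induce for that player. To \emph{project} a distribution over profiles of agents, draw a profile and then draw, independently for each player, a vertex whose mean is that player's output.

\begin{theorem}\label{thm:game}
Suppose that each player has a split with error $\epsilon$, transfer constant $C$, and at most $k$ agents.
\begin{enumerate}
\item[(a)] For every $\rho\ge0$, every $\rho$-CCE of the split game projects to an $(\epsilon+Ck\rho)$-$\Phi$-equilibrium.
\item[(b)] Each split can be extended by two agents, keeping error $\epsilon$, so that in every game each $\Phi$-equilibrium is the projection of a CCE of the split game.
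\end{enumerate}
In particular, for exact splits extended as in (b), the $\Phi$-equilibria are precisely the projections of the CCEs.
\end{theorem}

A split also yields learning dynamics. At time $t$ the agents hold independent mixed strategies, the player uses $x^t=\bbE\,p(s)$, and agent $j$ observes the payoff vector $b\mapsto\bbE\,w_j((b,s_{-j}),u^t)$. Let $R_j$ be the external regret of agent $j$. Taking expectations in \eqref{eq:cert} and summing over time bounds the player's $\Phi$-regret by
\begin{equation}\label{eq:regret}
\epsilon T+C\sum_{j\in[k]}\max\{R_j,0\}.
\end{equation}

\section{Exact Splits and Closed-Form Fixed Points}\label{sec:char}

We now determine which deviation sets have exact splits. For positive weights $\lambda\in\bbR_{>0}^\Phi$, write $\phi_\lambda\defeq\sum_\phi\lambda_\phi\phi/\sum_\phi\lambda_\phi$.

\subsection{The Characterization}

\begin{definition}[Closed-Form Fixed Point]\label{def:closed}
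Let $\ell_1,\dots,\ell_k$ be nonzero linear forms in $\lambda$ with nonnegative coefficients, where $k\ge1$. Expand their product in monomials as $\sum_\alpha q_\alpha\lambda^\alpha$. A \emph{product formula} of degree $k$ is a map
\[
x(\lambda)=\frac{\sum_\alpha q_\alpha\lambda^\alpha\,x_\alpha}{\ell_1(\lambda)\cdots\ell_k(\lambda)},\qquad\text{with all }x_\alpha\in\cX .
\]
It is a \emph{closed-form fixed point} of $\Phi$ if $\phi_\lambda(x(\lambda))=x(\lambda)$ for every $\lambda\in\bbR^\Phi_{>0}$.
\end{definition}

For a map into $\cQ$ or $\Delta^n$, the condition on the numerator says only that its coefficients are nonnegative. The equality constraints then hold monomial by monomial. The formula of \citet{source} is of this type. It never subtracts, and at $I$ it divides by the total weight of the deviations triggered at or above $I$, which is a linear form.

\begin{theorem}\label{thm:main}
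Let $\Phi$ be a finite set of affine deviations on a polytope. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Phi$ has an exact split.
\item[(ii)] There is a $k$ such that, for every $\epsilon>0$, $\Phi$ has a split with error $\epsilon$ and at most $k$ agents.
\item[(iii)] $\Phi$ has a closed-form fixed point.
\end{enumerate}
Moreover, $k$ agents in (i) or (ii) give a closed form of degree $k$, and a closed form of degree $k$ gives an exact split with $3k$ agents.
\end{theorem}

To obtain a formula from a split, we mix the certificates of the deviations with weights $\lambda$, and let each agent play its normalized certificate weights. The agents' gains then vanish in expectation, so the expected output is a fixed point. Each normalization contributes one linear form to the denominator.

The converse is harder, because a CCE can correlate the agents arbitrarily. We assign one agent to each linear form. A matching argument writes the gain of a deviation $\phi$ as a sum of terms that are antisymmetric in $\phi$ and the action of one agent. Each such term is then realized by a zero-sum game between that agent and two auxiliary agents.

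\subsection{A Determinant Criterion}

On a simplex, the condition can be tested by factoring one polynomial. View deviations as stochastic matrices, let $V\defeq\{v\in\bbR^n:\sum_iv_i=0\}$, and set
\[
Z(\lambda)\defeq\det\Big(\sum_{\phi\in\Phi}\lambda_\phi(\mathrm{Id}-\phi)\Big|_V\Big).
\]

\begin{corollary}\label{cor:det}
Let $\cX=\Delta^n$ with $n\ge2$. If $Z$ is a nonzero product of real linear forms, then $\Phi$ has an exact split with $3(n-1)$ agents. Conversely, if $\Phi$ contains the constant maps onto the $n$ vertices and has an exact split, then $Z$ is such a product.
\end{corollary}

\section{Splits for EFCCE and EFCE}\label{sec:efg}

\subsection{An Exact Split for EFCCE}

Theorem~\ref{thm:main} and the formula of \citet{source} already imply that EFCCE has an exact split. The general construction may have large payoff tables and a large transfer constant, so we give a direct one.

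There is one agent for each information set $I$, with actions $\{\pass\}\cup\Pi_I$. The agents edit a strategy from the top down, as in Algorithm~\ref{alg:efcce}. Each is paid for the immediate effect of its own edit.

\begin{algorithm}[t]
\caption{Split for coarse trigger deviations}\label{alg:efcce}
\textbf{Input}: an action $s_I\in\{\pass\}\cup\Pi_I$ for each $I\in\cI$, and a utility $u$
\begin{algorithmic}[1]
\STATE $x\gets$ a fixed deterministic strategy
\FOR{$I\in\cI$ in a fixed top-down order}
\STATE \textbf{if} $s_I=\pass$ \textbf{then} $x'\gets x$ \textbf{else} $x'\gets\phi_{I\to s_I}(x)$
\STATE $w_I(s,u)\gets\frac12\big(u(x')-u(x)\big)$, \quad $x\gets x'$
\ENDFOR
\STATE \textbf{return} $p(s)\gets x$ and the payoffs $w_I(s,u)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:efcce}
Algorithm~\ref{alg:efcce} is an exact split for the coarse trigger deviations, with $|\cI|$ agents and transfer constant $2$. When every player is split in this way, the EFCCEs of the game are precisely the projections of the CCEs of the split game. Given $u$ and independent mixed strategies of the agents in sequence form, the expected output and all the agents' linear payoff functions can be computed in $O(|\Sigma|D)$ time.
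\end{theorem}

Guarantees for CCE in finite multiplayer games therefore carry over to EFCCE with no further analysis. By \eqref{eq:regret}, if every agent has external regret at most $R\ge0$, then the player's average coarse trigger regret is at most $2|\cI|R/T$. This applies to the polylogarithmic regret of \citet{dfg}. It also applies to the recent dynamics whose regret is independent of $T$ \citep{soleymani,ha}, which thus give convergence to EFCCE at rate $O(1/T)$.

\subsection{A Lower Bound for EFCE}

A single information set with three actions rules out an exact split for EFCE.

\begin{theorem}\label{thm:lower}
Suppose that some information set of the player has at least three actions. Let $\epsilon>0$ be small enough that $L\defeq\log\frac1{(|\Sigma|+21)\epsilon}\ge12$. Every split with error $\epsilon$ for the trigger deviations has at least
\[
\frac{L(L-12)}{16\pi^2}
\]
agents. In particular, there is no exact split.
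\end{theorem}

The proof uses a Markov chain on a path with three states. As a function of one transition rate, its stationary distribution has a pole. When a second rate increases, this pole moves toward the origin, whereas the poles of a product formula can only move away from it. Accuracy $\epsilon$ needs order $\log(1/\epsilon)$ poles on average near each position of the true pole, and the true pole passes through order $\log(1/\epsilon)$ scales.

\subsection{A Matching Upper Bound}

We first treat internal deviations.

\begin{theorem}\label{thm:upper}
For all $n\ge2$ and $\epsilon\in(0,1)$, the internal deviations on $\Delta^n$ have a split with error $\epsilon$, transfer constant $O(n^2)$, and $O(n^4\log^2(n/\epsilon))$ agents. Consequently, every fixed finite set of affine deviations on a polytope has splits with error $\epsilon$ and $O(\log^2(1/\epsilon))$ agents as $\epsilon\to0$.
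\end{theorem}

Each deviation receives a group of agents with two actions, on and off. The number of agents that are on encodes the logarithm of the weight of that deviation. It is not enough to output the stationary distribution for these weights, because an agent changes the weights when it switches. We cancel this effect, up to an exponentially small error, by averaging the stationary distribution over imaginary Gaussian perturbations of the logarithmic weights.

To pass to trees, we use the top-down editing of Algorithm~\ref{alg:efcce}. At each information set, a few agents propose continuations, and a split for a simplex selects among the proposals.

\begin{theorem}\label{thm:efce}
Consider the trigger deviations of one player.
\begin{enumerate}
\item[(a)] If every information set has at most two actions, there is an exact split with $O(|\cI|)$ agents and transfer constant $O(1)$.
\item[(b)] In every tree and for every $\epsilon\in(0,1)$, there is a split with error $\epsilon$, transfer constant $O(|\Sigma|^6)$, and $O(|\Sigma|^9\log^2(|\Sigma|/\epsilon))$ agents.
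\end{enumerate}
\end{theorem}

The payoffs in Theorems~\ref{thm:upper} and~\ref{thm:efce}(b) are defined by high-dimensional integrals, and we do not claim that they can be evaluated efficiently. Theorems~\ref{thm:efcce}, \ref{thm:lower}, and~\ref{thm:efce} together give the following comparison.

\begin{corollary}
Fix the tree of a player. The coarse trigger deviations have an exact split. The trigger deviations have one if and only if every information set has at most two actions. Otherwise, the least number of agents in a split with error $\epsilon$ for the trigger deviations is $\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$.
\end{corollary}

\section{Conclusions and Future Research}

For finite sets of affine deviations on polytopes, a closed-form fixed point is equivalent to an exact reduction to CCE by splitting players. This places EFCCE with CCE in every game, and separates it from EFCE as soon as a player chooses among three actions. The separation is exactly of order $\log^2(1/\epsilon)$ in the number of agents.

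Three questions remain. We do not know whether the determinant criterion is sufficient on every polytope. We have not optimized the dependence on $n$ or $|\Sigma|$. Finally, it is open whether CE has splits with $\mathrm{poly}(n,\log(1/\epsilon))$ agents whose expected payoffs can also be computed in $\mathrm{poly}(n,\log(1/\epsilon))$ time.

\begin{thebibliography}{99}\small

\bibitem[Anagnostides et~al.(2022a)]{anagnostides22a}
I.~Anagnostides, C.~Daskalakis, G.~Farina, M.~Fishelson, N.~Golowich, and T.~Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. \emph{STOC}, 2022.

\bibitem[Anagnostides et~al.(2022b)]{anagnostides22b}
I.~Anagnostides, G.~Farina, C.~Kroer, A.~Celli, and T.~Sandholm. Faster no-regret learning dynamics for extensive-form correlated and coarse correlated equilibria. \emph{EC}, 2022.

\bibitem[Anagnostides et~al.(2023)]{anagnostides23}
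I.~Anagnostides, G.~Farina, and T.~Sandholm. Near-optimal $\Phi$-regret learning in extensive-form games. \emph{ICML}, 2023.

\bibitem[Anagnostides et~al.(2026)]{anagnostides26}
I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo, and J.~Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

\bibitem[Anantharam and Tsoucas(1989)]{anantharam}
V.~Anantharam and P.~Tsoucas. A proof of the Markov chain tree theorem. \emph{Statistics \& Probability Letters}, 8, 1989.

\bibitem[Aumann(1974)]{aumann}
R.~Aumann. Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics}, 1, 1974.

\bibitem[Blum and Mansour(2007)]{blum}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Brown(2000)]{brown}
K.~S. Brown. Semigroups, rings, and Markov chains. \emph{Journal of Theoretical Probability}, 13, 2000.

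\bibitem[Celli et~al.(2020)]{celli}
A.~Celli, A.~Marchesi, G.~Farina, and N.~Gatti. No-regret learning dynamics for extensive-form correlated equilibrium. \emph{NeurIPS}, 2020.

\bibitem[Dagan et~al.(2024)]{dagan}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. \emph{STOC}, 2024.

\bibitem[Dann et~al.(2025)]{dann}
C.~Dann, Y.~Mansour, M.~Mohri, J.~Schneider, and B.~Sivan. Rate-preserving reductions for Blackwell approachability. \emph{COLT}, 2025.

\bibitem[Daskalakis et~al.(2021)]{dfg}
C.~Daskalakis, M.~Fishelson, and N.~Golowich. Near-optimal no-regret learning in general games. \emph{NeurIPS}, 2021.

\bibitem[Dulmage and Mendelsohn(1958)]{dulmage}
A.~L. Dulmage and N.~S. Mendelsohn. Coverings of bipartite graphs. \emph{Canadian Journal of Mathematics}, 10, 1958.

\bibitem[Efron(1965)]{efron}
B.~Efron. Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics}, 36, 1965.

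\bibitem[Farina et~al.(2020)]{farina20}
G.~Farina, T.~Bianchi, and T.~Sandholm. Coarse correlation in extensive-form games. \emph{AAAI}, 2020.

\bibitem[Farina et~al.(2021)]{source}
G.~Farina, A.~Celli, and T.~Sandholm. Efficient decentralized learning dynamics for extensive-form coarse correlated equilibrium: No expensive computation of stationary distributions required. arXiv:2109.08138, 2021.

\bibitem[Farina et~al.(2022)]{farina22}
G.~Farina, A.~Celli, A.~Marchesi, and N.~Gatti. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. \emph{Journal of the ACM}, 69, 2022.

\bibitem[Gordon et~al.(2008)]{gordon}
G.~J. Gordon, A.~Greenwald, and C.~Marks. No-regret learning in convex games. \emph{ICML}, 2008.

\bibitem[Ha and Luo(2026)]{ha}
J.~Ha and H.~Luo. Cautiously adaptive optimistic Hedge in general-sum games: Constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.

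\bibitem[Hart and Schmeidler(1989)]{hart}
S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 14, 1989.

\bibitem[Hazan and Kale(2007)]{hazan}
E.~Hazan and S.~Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. \emph{NIPS}, 2007.

\bibitem[Motzkin and Taussky(1952)]{motzkin}
T.~S. Motzkin and O.~Taussky. Pairs of matrices with property L. \emph{Transactions of the AMS}, 73, 1952.

\bibitem[Moulin and Vial(1978)]{moulin}
H.~Moulin and J.-P. Vial. Strategically zero-sum games. \emph{International Journal of Game Theory}, 7, 1978.

\bibitem[Nacu and Peres(2005)]{nacu}
\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15, 2005.

\bibitem[Newman(1964)]{newman}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11, 1964.

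\bibitem[Niazadeh et~al.(2021)]{niazadeh}
R.~Niazadeh, R.~Paes~Leme, and J.~Schneider. Combinatorial Bernoulli factories: Matchings, flows, and other polytopes. \emph{STOC}, 2021.

\bibitem[Papadimitriou and Roughgarden(2008)]{papadimitriou}
C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55, 2008.

\bibitem[Peng and Rubinstein(2024)]{peng}
B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. \emph{STOC}, 2024.

\bibitem[Soleymani and Piliouras(2026)]{soleymani}
A.~Soleymani and G.~Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

\bibitem[von Stengel and Forges(2008)]{vonstengel}
B.~von Stengel and F.~Forges. Extensive-form correlated equilibrium: Definition and computational complexity. \emph{Mathematics of Operations Research}, 33, 2008.

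\bibitem[Zhang et~al.(2024)]{zhang}
B.~H. Zhang, I.~Anagnostides, G.~Farina, and T.~Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:splits}}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Taking expectations in \eqref{eq:cert} shows that a certificate implies error $\epsilon$.

For the converse, fix $\phi$. Consider the linear program that maximizes $\bbE\,G_\phi(p(s),u)$ over distributions of $(s,u)$, with $u$ a vertex of $\cU$, subject to $\bbE\,D_j^b\le0$ for all $j$ and $b$. It is feasible, because the agents' game for a fixed $u$ has a CCE. Its value is at most $\epsilon$. An optimal dual solution gives \eqref{eq:cert} at every vertex of $\cU$. Both sides are affine in $u$, so the inequality holds on all of $\cU$.
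\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
\textit{Part (a).} Take expectations in \eqref{eq:cert}. Drawing vertices independently with the prescribed means does not change expected gains, since gains are affine in each player's strategy.

\textit{Part (b).} Add two agents, each of which chooses either an element of $\Phi$ or a vertex of $\cX$. If both choose from $\Phi$, the output and the payoffs of the old agents are as before. Otherwise the old agents receive $0$. The output is $v$ if both new agents choose the vertex $v$, and is arbitrary in the remaining cases. A new agent is paid as follows.
\begin{itemize}
\item If its partner chooses from $\Phi$, it receives $0$ for any element of $\Phi$ and $-10$ for any vertex.
\item If its partner chooses the vertex $v$, it receives $G_\phi(v,u)$ for $\phi\in\Phi$, $0$ for $v$, and $-10$ for any other vertex.
\end{itemize}
In the certificate for $\phi$, keep the old weights and give each new agent weight $1/2$ on the action $\phi$. If both new agents choose from $\Phi$, then \eqref{eq:cert} is unchanged. If both choose $v$, the weighted gains sum to $G_\phi(v,u)$. In every other case, one new agent receives $-10$ and gains at least $8$, while the other gains at least $-4$. The weighted sum is then at least $2\ge G_\phi(p(s),u)$. Hence the error is still $\epsilon$.

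Given a $\Phi$-equilibrium, let both new agents of each player choose the recommended vertex, and let the old agents act arbitrarily. The old agents are indifferent. A new agent gains nothing by switching to a vertex, and its expected gain from switching to $\phi$ is the expected gain of $\phi$, which is nonpositive. This is a CCE with the required projection.
\end{proof}

\subsection{Proofs for Section~\ref{sec:char}}

Write $\ell_j(\lambda)=\sum_\phi c_j(\phi)\lambda_\phi$. Product formulas of degree $k$ are the same as maps of the form
\begin{equation}\label{eq:sampling}
x(\lambda)=\sum_{g\in\Phi^k}\Big(\prod_{j\in[k]}\frac{c_j(g_j)\lambda_{g_j}}{\ell_j(\lambda)}\Big)\,x_g,\qquad\text{with all }x_g\in\cX .
\end{equation}
Indeed, let $\alpha(g)$ count the occurrences of each deviation in $g$. Setting $x_g=x_{\alpha(g)}$ gives one direction. Grouping the terms of \eqref{eq:sampling} by $\alpha(g)$, and using convexity of $\cX$, gives the other.

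\begin{lemma}\label{lem:formula}
If $\Phi$ has a split with $k$ agents and error $\epsilon$, then there is a product formula of degree $k$ such that
\[
\sum_\phi\lambda_\phi\,G_\phi(x(\lambda),u)\le\epsilon\sum_\phi\lambda_\phi\qquad\text{for all }\lambda\in\bbR_{>0}^\Phi,\ u\in\cU.
\]
\end{lemma}

\begin{proof}
Take a certificate and put $c_j(\phi)\defeq\sum_by_j^\phi(b)$. Independently for each $j$, draw $g_j=\phi$ with probability $c_j(\phi)\lambda_\phi/\ell_j(\lambda)$, and then draw $s_j=b$ with probability $y_j^{g_j}(b)/c_j(g_j)$. If all weights of agent $j$ vanish, take $c_j\equiv1$ instead and let $s_j$ be a fixed action. The law of $s$ given $g$ does not depend on $\lambda$, so $x(\lambda)\defeq\bbE\,p(s)$ has the form \eqref{eq:sampling}.

For an agent with a nonzero weight, $\sum_\phi\lambda_\phi y_j^\phi(b)=\ell_j(\lambda)\Pr[s_j=b]$. By independence,
\[
\sum_b\Pr[s_j=b]\;\bbE\,D_j^b(s,u)=\bbE\,w_j(s,u)-\bbE\,w_j(s,u)=0 .
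\]
Multiply \eqref{eq:cert} by $\lambda_\phi$, sum over $\phi$, and take expectations. The terms of the agents vanish, and $G_\phi$ is affine in $x$. This gives the claim.
\end{proof}

The converse needs a fact about matchings. The decomposition in it is that of \citet{dulmage}. Consider $k$ slots and $k+1$ distinct tokens, where each token is \emph{admissible} for some of the slots. A \emph{placement} puts an admissible token in every slot and leaves one token \emph{free}. A \emph{move} puts the free token in a slot for which it is admissible, and frees the token that was there. Moves are reversible.

\begin{lemma}\label{lem:matching}
Suppose that a placement exists. Call a token \emph{inner} if it is free in some placement, and call a slot \emph{inner} if some inner token is admissible for it. In every placement, the inner slots hold exactly the inner tokens that are not free. Two placements are connected by moves if and only if they agree on all the other slots.
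\end{lemma}

\begin{proof}
Fix a placement $P$. Draw an arrow from token $t$ to token $t'$ if $t$ is admissible for the slot that holds $t'$ in $P$. A token that is reachable from the free token can be freed by the moves along a shortest path.

Conversely, let $P'$ be any placement. Starting from $P$, repeatedly move the free token to its slot in $P'$, for as long as it has one. Each move makes one more slot agree with $P'$, so no slot is used twice. The process therefore follows arrows, and it ends by freeing the free token of $P'$. Hence the inner tokens are exactly the reachable ones. It follows that inner slots hold inner tokens. A placed inner token is in an inner slot by definition. This proves the first claim.

Moves affect only inner slots. Now suppose that $P$ and $P'$ agree on all other slots. By the process above, we may assume that they have the same free token. They then differ by disjoint cycles of inner slots. Take one cycle, with slots $j_1,\dots,j_r$, where $P$ puts $t_i$ in $j_i$ and $P'$ puts $t_i$ in $j_{i+1}$, with indices modulo $r$. Take a shortest path from the free token to $\{t_1,\dots,t_r\}$, and number the cycle so that the path ends at $t_1$.

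Perform all moves of the path except the last. They do not touch the cycle, and they free a token $t$ that is admissible for $j_1$. Move $t$ to $j_1$, then $t_1$ to $j_2$, and so on, ending with $t_r$ to $j_1$. Now $t$ is free again, and the moves of the path can be undone. The cycle agrees with $P'$, and nothing else has changed. Repeating this for each cycle gives $P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii).

\textit{Part 1: (ii) implies (iii).} Add agents with a single action so that every split has exactly $k$ agents. Apply Lemma~\ref{lem:formula} along a sequence $\epsilon\to0$. Write the formulas as in \eqref{eq:sampling}, with each $c_j$ scaled to sum to one. The data $(c_j)_j$ and $(x_g)_g$ lie in a compact set, so a subsequence converges. For fixed $\lambda>0$, the value $x(\lambda)$ is continuous in these data. The limit formula thus satisfies $u(\phi_\lambda(x(\lambda)))\le u(x(\lambda))$ for all $u\in\cU$. Since $\cU=-\cU$ separates points, $x(\lambda)$ is a fixed point.

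\textit{Part 2: a closed form gives an antisymmetric decomposition.} Take a closed-form fixed point of degree $k$. Multiply the identity $\sum_\phi\lambda_\phi G_\phi(x(\lambda),u)=0$ by $\prod_j\ell_j(\lambda)$ and compare coefficients. For every multi-index $\beta$ of degree $k+1$,
\begin{equation}\label{eq:coeff}
\sum_{\phi:\,\beta_\phi\ge1}q_{\beta-e_\phi}\,G_\phi(x_{\beta-e_\phi},u)=0,
\end{equation}
where $e_\phi$ is a unit vector.

Let $S_j\defeq\{\phi:c_j(\phi)>0\}$. For $s\in S=\prod_jS_j$, put $p(s)\defeq x_{\alpha(s)}$ and $c(s)\defeq\prod_jc_j(s_j)$. Form a graph on $\Phi\times S$. Whenever $\phi\in S_j\setminus\{s_j\}$, join $(\phi,s)$ to the pair obtained by exchanging $\phi$ and $s_j$. We claim that
\[
F(\phi,s)\defeq c(s)\,G_\phi(p(s),u)
\]
sums to zero on every connected component.

The multi-index $\beta=\alpha(s)+e_\phi$ is constant on a component. Create $\beta_\phi$ distinct tokens of each type $\phi$, admissible for slot $j$ when $\phi\in S_j$. Every pair with multi-index $\beta$ corresponds to $\beta!\defeq\prod_\phi\beta_\phi!$ placements, in which $\phi$ is the type of the free token. The placements that correspond to a component form a union of classes of placements connected by moves. It suffices to show that $F$ sums to zero on each class.

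By Lemma~\ref{lem:matching}, a placement consists of an inner part and an outer part, which can be chosen independently, and a class is obtained by fixing the outer part. The weight $c$ is the product of an inner weight and a positive outer weight. The factor $G_\phi(x_{\beta-e_\phi},u)$ depends only on the free token, which belongs to the inner part. Thus the sum of $F$ over a class is its outer weight times a number that is the same for all classes. The sum over all classes is $\beta!$ times the left side of \eqref{eq:coeff}, so that number is zero. This proves the claim.

A function that sums to zero on each component is the divergence of a flow on a spanning forest. Using a fixed forest makes the flow linear in $u$. Hence there are functions $J_j(\phi,\psi;s_{-j})$, antisymmetric in $\phi,\psi\in S_j$ and linear in $u$, with
\[
F(\phi,s)=\sum_{j:\,\phi\in S_j}J_j(\phi,s_j;s_{-j}).
\]
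Divide $J_j(\phi,\psi;s_{-j})$ by $c_j(\phi)c_j(\psi)\prod_{i\ne j}c_i(s_i)$, and call the result $h_j(\phi,\psi;s_{-j})$. It is still antisymmetric, and
\begin{equation}\label{eq:anti}
G_\phi(p(s),u)=\sum_{j:\,\phi\in S_j}c_j(\phi)\,h_j(\phi,s_j;s_{-j}).
\end{equation}

\textit{Part 3: (iii) implies (i).} For each $j$, create three agents with action set $S_j$, whose actions are $s_j$, $s'_j$, and $s''_j$. The output is $p(s)$, which depends only on the first agent of each triple. With $h\defeq h_j(\cdot,\cdot\,;s_{-j})$, pay the three agents, in order,
\[
\tfrac12\big(h(s_j,s'_j)+h(s_j,s''_j)\big),\qquad
\tfrac12\big(h(s'_j,s_j)-h(s'_j,s''_j)\big),\qquad
\tfrac12\big(h(s''_j,s_j)-h(s''_j,s'_j)\big).
\]
These payoffs sum to zero by antisymmetry. The three payoffs obtained by unilaterally switching to $\phi\in S_j$ sum to $h(\phi,s_j)$. Give each of the three agents weight $c_j(\phi)$ on the action $\phi$. By \eqref{eq:anti}, inequality \eqref{eq:cert} holds with equality and with $\epsilon=0$.
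\end{proof}

We use the Markov chain tree theorem \citep[see][]{anantharam} and the matrix-tree theorem in the following form. On $\Delta^n$, put $A_\phi\defeq\phi-\mathrm{Id}$ and $A(\lambda)\defeq\sum_\phi\lambda_\phi A_\phi$. The off-diagonal entries of $A(\lambda)$ are transition rates. Let $t_i(\lambda)$ be the sum, over spanning trees directed toward $i$, of the product of the rates of the edges. Then each $t_i$ is a homogeneous polynomial of degree $n-1$ with nonnegative coefficients, and
\begin{equation}\label{eq:tree}
A(\lambda)\,t(\lambda)=0,\qquad \sum_it_i(\lambda)=Z(\lambda).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Suppose that $Z$ is a nonzero product of real linear forms. By \eqref{eq:tree}, $Z$ is positive on the open orthant. No factor vanishes there, so the factors can be chosen with nonnegative coefficients. Then $t/Z$ is a closed-form fixed point of degree $n-1$, and Theorem~\ref{thm:main} applies.

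For the converse, let $\nu_1,\dots,\nu_n$ be the weights of the constant maps onto vertices, let $\mu\defeq\sum_i\nu_i$, and let $\lambda'$ be the other weights. Use $(\mu,\nu_1,\dots,\nu_{n-1},\lambda')$ as coordinates. Let $A'$ be the part of $A(\lambda)$ that comes from $\lambda'$, and put $B\defeq(\mu\,\mathrm{Id}-A')|_V$. Then $Z=\det B$ is a nonzero polynomial. Wherever $Z\ne0$, the unique fixed point is
\[
x=e_n+B^{-1}\Big(A'e_n+\sum_{i<n}\nu_i(e_i-e_n)\Big).
\]
Hence $\partial x/\partial\nu_i=B^{-1}(e_i-e_n)$ for $i<n$. By Theorem~\ref{thm:main}, $Qx$ is polynomial for some product $Q$ of linear forms. So $Q^2B^{-1}$ is a polynomial matrix. Taking determinants shows that $Z$ divides $Q^{2(n-1)}$, and unique factorization finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efcce}}

Represent $u$ by a linear function on $\bbR^\Sigma$, and write $u_I(x)\defeq u(x|_I)$.

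\textit{Part 1: exactness.} Let $x_I$ be the strategy just before agent $I$ acts. Only agents strictly above $I$ can change the entry $\sigma(I)$, so $p(s)[\sigma(I)]=x_I[\sigma(I)]$. From that point on, the subtree of $I$ is changed only by agents $J\succeq I$, and they change nothing outside it. Thus $u_I(p(s))=u_I(x_I)+2\sum_{J\succeq I}w_J(s,u)$. Passing always pays zero. Therefore, for $\phi=\phi_{I\to\hat\pi}$,
\begin{align*}
G_\phi(p(s),u)&=x_I[\sigma(I)]\,u_I(\hat\pi)-u_I(x_I)-2\sum_{J\succeq I}w_J(s,u)\\
&=2D_I^{\hat\pi}(s,u)+2\sum_{J\succ I}D_J^{\pass}(s,u).
\end{align*}
This is a certificate with error $0$ and transfer constant $2$. By Theorem~\ref{thm:game}(a), every CCE projects to an EFCCE.

\textit{Part 2: every EFCCE is a projection.} Let the agents at the root information sets choose the recommended continuations, and let all other agents pass. The output is the recommended strategy. The gain of agent $I$ from $\hat\pi$ is half the gain of $\phi_{I\to\hat\pi}$. For a root agent, passing is the same as choosing the continuation of the initial strategy. Hence no agent has a positive expected gain.

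\textit{Part 3: time complexity.} The edits are linear and independent. So the expected strategy is obtained by applying the expected edits in order. The expected edit at $I$, and the linear payoff function of agent $I$, take time proportional to the number of sequences below $I$. These numbers sum to at most $|\Sigma|D$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\eta\defeq(|\Sigma|+21)\epsilon=e^{-L}$ and $\delta\defeq\sqrt\eta$. Suppose that a split with error $\epsilon$ has $k$ agents.

\textit{Part 1: a chain on three states.} Let $I$ have actions $1,2,3$, and possibly others. Fix deterministic strategies $\pi_1,\pi_2,\pi_3$ that reach $I$ and play the corresponding action there. Call a sequence $(J,a)$ an \emph{exit} if $J\prec I$ and $a$ does not lead to $I$, or if $J=I$ and $a\notin\{1,2,3\}$. Write $x_i\defeq x[(I,i)]$. The total mass of the exits is $x_0\defeq1-x_1-x_2-x_3$.

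Keep only the following deviations, with weights that depend on $b>0$ and $d\in[\delta,1]$:
\[
\begin{array}{c|ccccc}
\text{trigger}&(I,1)&(I,2)&(I,2)&(I,3)&\text{each exit }(J,a)\\
\text{continuation}&\pi_2|_I&\pi_1|_I&\pi_3|_I&\pi_2|_I&\pi_2|_J\\\hline
\text{weight}&\delta&b&1&d&1
\end{array}
\]
The split has error $\epsilon$ for this subset. Let $x$ be the product formula from Lemma~\ref{lem:formula}. When $b\le18$, the total weight is at most $|\Sigma|+21$. Using the utilities $\pm x_0,\pm x_1,\pm x_3$, we get
\[
x_0\le\eta,\qquad|bx_2-\delta x_1|\le\eta,\qquad|x_2-dx_3|\le\eta .
\]
The first and third inequalities give $|1-x_1-(1+1/d)x_2|\le(1+1/d)\eta$. Put $r_*\defeq\delta(1+1/d)\le2$. Multiplying by $b$ and using the second inequality gives $|b-(b+r_*)x_1|\le(1+b)(1+1/d)\eta$. Hence
\begin{equation}\label{eq:approx}
\Big|x_1-\frac b{b+r_*}\Big|\le\frac{19\eta}{\delta}=19\sqrt\eta\qquad\text{for }0<b\le18 .
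\end{equation}
Since $L\ge12$, the right side is less than $1$.

\textit{Part 2: the poles for fixed $d$.} Write $x_1=R(b)$. This is a rational function with values in $[0,1]$ for all $b>0$, so it has no pole at $0$ or $\infty$. Each form $\ell_j$ is affine in $(b,d)$ with nonnegative coefficients. Therefore the poles of $R$, counted with multiplicity, are among at most $k$ points $-r_j(d)$, where each $r_j$ is positive, affine, and nondecreasing in $d$. Define
\[
H(\zeta)\defeq\Big(R(\zeta^2)-\frac{\zeta^2}{\zeta^2+r_*}\Big)\,
\frac{\zeta-\mathrm i\sqrt{r_*}}{\zeta+\mathrm i\sqrt{r_*}}\;
\prod_j\frac{\zeta-\mathrm i\sqrt{r_j}}{\zeta+\mathrm i\sqrt{r_j}} .
\]
This rational function has no pole in the closed upper half-plane or at infinity. On the real line, $|H|\le1$. By \eqref{eq:approx}, $|H|\le19\sqrt\eta$ on the real set $\sqrt{r_*}/3\le|\zeta|\le3\sqrt{r_*}$. Seen from $\mathrm i\sqrt{r_*}$, this set has harmonic measure $\frac2\pi(\arctan3-\arctan\frac13)>\frac12$. Since $\log|H|$ is subharmonic,
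\[
|H(\mathrm i\sqrt{r_*})|\le(19\sqrt\eta)^{1/2}.
\]
Let $\tau_j\defeq\log(r_j/r_*)$. If no $\tau_j$ is zero, direct evaluation gives
\[
|H(\mathrm i\sqrt{r_*})|=\frac14\prod_j\frac{|\sqrt{r_*}-\sqrt{r_j}|}{\sqrt{r_*}+\sqrt{r_j}}=\frac14\prod_j\tanh\frac{|\tau_j|}4 .
\]
As $\log(4\sqrt{19})<3$, we conclude that
\begin{equation}\label{eq:green}
\sum_j\log\coth\frac{|\tau_j|}4\ \ge\ \frac L4-3 .
\end{equation}

\textit{Part 3: averaging over $d$.} Let $z\defeq\log d\in[-L/2,0]$. Each $\log r_j$ is nondecreasing in $z$, while $\log r_*$ has derivative $-1/(1+d)\le-1/2$. So each $\tau_j$ has derivative at least $1/2$. In particular, \eqref{eq:green} holds for all but finitely many $z$, and
\[
\int_{-L/2}^0\log\coth\frac{|\tau_j(z)|}4\,\mathrm dz\le2\int_{\bbR}\log\coth\frac{|\tau|}4\,\mathrm d\tau=2\pi^2 .
\]
Here we used $\int_0^\infty\log\coth v\,\mathrm dv=\pi^2/8$. Integrating \eqref{eq:green} gives $2\pi^2k\ge\frac L2(\frac L4-3)$, which is the stated bound. An exact split would have error $\epsilon$ for every $\epsilon>0$, so none exists. \qed

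\subsection{Proof of Theorem~\ref{thm:upper}}

Here $\Phi$ is the set of the $m\defeq n(n-1)$ internal deviations, and we identify $\cU$ with $[-1,1]^n$. The first lemma gives an approximate fixed point in which each deviation sees its own weight slightly reduced.

\begin{lemma}\label{lem:shift}
Let $0<\delta\le1/e$ and $M\ge128n^2\log(1/\delta)$. There is a map $P:\bbR^\Phi\to\Delta^n$ such that, for all $v\in\bbR^\Phi$,
\[
\Big\|\sum_\phi e^{v_\phi}A_\phi\,P(v-e_\phi/M)\Big\|_1\le2\delta\sum_\phi e^{v_\phi}.
\]
\end{lemma}

\begin{proof}
Let $r\defeq1/(8n)$, and consider complex vectors $\zeta$ with $|\mathrm{Im}\,\zeta_\phi|\le r$ for all $\phi$. Every monomial of degree $n-1$ in the numbers $e^{\zeta_\phi}$ has argument in $[-1/8,1/8]$. Hence $t_i(e^\zeta)$ and $Z(e^\zeta)$ are nonzero and have arguments in the same interval. So $\xi(\zeta)\defeq t(e^\zeta)/Z(e^\zeta)$ is holomorphic near this region. Its entries sum to $1$ and have arguments in $[-1/4,1/4]$. They therefore have positive real parts, and $\|\xi\|_1\le1/\cos(1/4)\le2$.

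Let $\omega(\tau)\defeq e^{-M\tau^2/2}/W$, where $W$ makes $\omega$ a probability density on $[-r,r]$. Since $r\sqrt M\ge1$, we have $W\ge M^{-1/2}$. Define
\[
P(v)\defeq\int_{[-r,r]^\Phi}\xi(v+\mathrm i\tau)\prod_\psi\omega(\tau_\psi)\,\mathrm d\tau .
\]
This vector is real, by the symmetry $\tau\mapsto-\tau$, and so it lies in $\Delta^n$. Let $P_\phi(v)$ be the same integral with an additional factor $e^{\mathrm i\tau_\phi+1/(2M)}$. The polynomial identity \eqref{eq:tree} gives
\[
\sum_\phi e^{v_\phi}A_\phi P_\phi(v)=0 .
\]

Now $e^{\mathrm i\tau+1/(2M)}\omega(\tau)=\omega(\tau-\mathrm i/M)$. Move the contour of $\tau_\phi$ in $P_\phi(v)$ from $[-r,r]$ to $[-r,r]+\mathrm i/M$. Throughout the rectangle between them, the argument of $\xi$ stays in the region above. The integral over the new contour is $P(v-e_\phi/M)$. The two vertical sides have length $1/M$, and on them
\[
|\omega(\tau_\phi-\mathrm i/M)|\le\sqrt M\,e^{-Mr^2/2+1/(2M)}\le2\sqrt M\,\delta .
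\]
Hence $\|P_\phi(v)-P(v-e_\phi/M)\|_1\le8\delta/\sqrt M\le\delta$. Each $A_\phi$ has $\ell_1$ operator norm at most $2$, and the lemma follows.
\end{proof}

The second lemma lets a group of two-action agents behave as a counter. The monotone coupling in its proof is classical \citep{efron}. For positive $\theta_1,\dots,\theta_N$, let $E_K$ be the $K$th elementary symmetric polynomial in $1/\theta_1,\dots,1/\theta_N$. Put $\gamma(K)\defeq E_{K-1}/E_K$ for $K\in[N]$, and $\gamma(0)\defeq0$.

\begin{lemma}\label{lem:counter}
There are numbers $\kappa(Y,j)\ge0$, for $Y\subsetneq[N]$ and $j\notin Y$, such that
\[
\sum_{j\notin Y}\kappa(Y,j)=1\quad\text{for }Y\subsetneq[N],
\qquad
\sum_{j\in Y}\theta_j\,\kappa(Y\setminus\{j\},j)=\gamma(|Y|)\quad\text{for }Y\subseteq[N].
\]
\end{lemma}

\begin{proof}
Let $\nu_K(Y)\defeq E_K^{-1}\prod_{j\in Y}\theta_j^{-1}$, a distribution on sets of size $K$. We show by induction on $N$ that $\nu_{K-1}$ and $\nu_K$ can be coupled so that the first set is contained in the second. The case $N=1$ is trivial.

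The odds that $N\in Y$ under $\nu_K$ are $E'_{K-1}/(\theta_NE'_K)$, where $E'$ refers to the first $N-1$ variables. Elementary symmetric polynomials of positive numbers form a log-concave sequence, so these odds are nondecreasing in $K$. Couple the membership of $N$ monotonically. The two remaining sets then have equal or consecutive sizes. Take them equal in the first case, and use induction in the second.

Let $\kappa(Y,j)$ be the conditional probability that the coupling adds $j$ to $Y$. The first identity is immediate. The second is the equation $\nu_K(Y)=\sum_{j\in Y}\nu_{K-1}(Y\setminus\{j\})\,\kappa(Y\setminus\{j\},j)$, rearranged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Part 1: parameters.} Put
\begin{gather*}
\delta\defeq\frac\epsilon{60m},\qquad M\defeq\lceil128n^2\log(1/\delta)\rceil,\qquad\theta_j\defeq\delta e^{j/M},\\
N_0\defeq\lceil M\log(5/\delta)\rceil,\qquad N_1\defeq N_0+M,\qquad N\defeq N_1+\lceil M\log(1/\delta)\rceil .
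\end{gather*}
With $q=e^{-1/M}$, the $q$-binomial theorem gives $E_K=\delta^{-K}q^{K(K+1)/2}\binom NK_q$. Therefore
\[
\gamma(K)=\frac{\theta_K-\delta}{1-e^{-(N-K+1)/M}}\qquad\text{for }0\le K\le N .
\]
For $K\le N_1$, we have $\theta_K\le5e^{1+1/M}\le14$, and the denominator is at least $1-\delta$. It follows that
\begin{equation}\label{eq:gamma}
\gamma(K)\le15\ \text{ and }\ |\gamma(K)-\theta_K|\le15\delta\quad\text{for }K\le N_1,
\qquad\quad\gamma(K)\ge4\quad\text{for }K\ge N_0 .
\end{equation}

We also need a penalty that keeps the counters away from $N$. Let $z(K)\defeq0$ for $K\le N_0$, and $z(K)\defeq\min\{64m,\,\delta2^{K-N_0}\}$ for $K>N_0$. Let $b(K)\defeq z(K+1)/\gamma(K+1)$ for $0\le K<N$, and $b(N)\defeq0$. By \eqref{eq:gamma}, and since $\delta2^M\ge64m$,
\begin{equation}\label{eq:penalty}
b(K)\le\tfrac12z(K)+\delta\quad\text{for all }K,\qquad\quad z(K)=64m\quad\text{for }K\ge N_1 .
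\end{equation}

\textit{Part 2: the split.} There is an agent $(\phi,j)$ for each $\phi\in\Phi$ and $j\in[N]$, with actions on and off. This makes $mN=O(n^4\log^2(n/\epsilon))$ agents. Let $Y_\phi$ be the set of $j$ for which $(\phi,j)$ is on, and let $K$ now denote the vector with entries $K_\phi\defeq|Y_\phi|$. The output is $P(K/M)$. Define
\[
F_\phi(K)\defeq\langle u,A_\phi P(K/M)\rangle\in[-2,2],\qquad
f_\phi(K)\defeq F_\phi(K)\,\one[K_\phi<N_1]-b(K_\phi).
\]
Thus $F_\phi(K)$ is the gain of $\phi$ at the output. An agent that is off receives $0$. An agent $(\phi,j)$ that is on receives
\[
\max\{1,\theta_j\}\;\kappa(Y_\phi\setminus\{j\},j)\;f_\phi(K-e_\phi).
\]
By Lemma~\ref{lem:counter}, the product of the first two factors is at most $\max\{1,\gamma(K_\phi)\}$. By \eqref{eq:gamma}, every payoff is then at most $30+64m$ in absolute value.

\textit{Part 3: the certificate.} Fix $\phi$. Give each agent $(\phi,j)$ weight $1/\max\{1,\theta_j\}$ on the action on. Give every agent $(\psi,j)$, including those with $\psi=\phi$, weight $\theta_j/\max\{1,\theta_j\}$ on the action off.

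By Lemma~\ref{lem:counter}, the weighted gains from switching on sum to $f_\phi(K)$. This also holds when $K_\phi=N$, since both sides are then zero. The weighted gains from switching off sum to $-\sum_{\psi:K_\psi\ge1}\gamma(K_\psi)f_\psi(K-e_\psi)$. So the total is
\[
\Gamma\defeq F_\phi(K)\,\one[K_\phi<N_1]-\sum_{\psi:\,K_\psi\le N_1}\gamma(K_\psi)F_\psi(K-e_\psi)-b(K_\phi)+\sum_\psi z(K_\psi).
\]
By \eqref{eq:penalty}, the last two terms together are at least $\frac12\sum_\psi z(K_\psi)-\delta$.

Suppose first that every $K_\psi<N_1$. Lemma~\ref{lem:shift} with $v=K/M$ gives $|\sum_\psi\theta_{K_\psi}F_\psi(K-e_\psi)|\le28m\delta$. Replacing $\theta_{K_\psi}$ by $\gamma(K_\psi)$ changes the sum by at most $30m\delta$. Hence $\Gamma\ge F_\phi(K)-58m\delta-\delta\ge F_\phi(K)-\epsilon$.

Otherwise some $z(K_\psi)$ equals $64m$, and
\[
\Gamma\ge F_\phi(K)-2-30m+32m-\delta\ge F_\phi(K)-\epsilon .
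\]
This proves \eqref{eq:cert}. Each agent has total weight at most $2$. Rescaling the payoffs to $[-1,1]$ gives transfer constant $O(m)$.

\textit{Part 4: general deviations.} Let $\cX$ have vertices $v_1,\dots,v_n$, where we may assume $n\ge2$. Use the split above with error $\epsilon/n$ and utility vector $(u(v_i))_i$. Map its output $p$ to $\sum_ip_iv_i$. For an affine deviation $\phi$, write $\phi(v_i)=\sum_lQ_{il}v_l$ as a convex combination. The gain of $\phi$ is $\sum_{i,l}Q_{il}\,p_i\,(u(v_l)-u(v_i))$. This is a nonnegative combination of internal gains with total coefficient at most $n$, so the error is $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efce}}

\textit{Part 1: selectors.} For each information set $I$ and each $a_0\in\cA(I)$, consider the set of \emph{options}
\[
O_I\defeq\{\pass\}\cup\cA(I)^2 .
\]
The \emph{class} of $\pass$ is $a_0$, and the class of $(a,b)$ is $b$. For $a\in\cA(I)$ and $o\in O_I$, let $\psi_{a\to o}$ be the deviation that moves the mass of all options of class $a$ to $o$. The \emph{selector} $(I,a_0)$ is a split for these deviations on the simplex over $O_I$. We denote its output by $p_{I,a_0}$.

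In case (a), there are at most five options and at most two classes. Each deviation acts as a scalar on the zero-sum vectors supported on any one class. These subspaces together have codimension at most one in $V$. So the deviations are simultaneously triangular on $V$, and $Z$ is a product of linear forms. It is nonzero because all transition rates are positive. Corollary~\ref{cor:det} gives an exact selector. Only finitely many cases occur, so its number of agents and its transfer constant are $O(1)$.

In case (b), use the split of Theorem~\ref{thm:upper}, with $|O_I|\le|\Sigma|^2$ actions and error $\epsilon'\defeq\epsilon/(2|\Sigma|^3)$. The gain of $\psi_{a\to o}$ is a sum of internal gains, at most one for each option of class $a$.

\textit{Part 2: the split.} Besides the agents of the selectors, there is a \emph{proposer} $(I,a,b)$ for each $I$ and all $a,b\in\cA(I)$. Its action is a continuation $z_{I,a,b}\in\Pi_I$ that plays $b$ at $I$.

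Given the actions of all agents, run the following random process. Start from a fixed deterministic strategy, and visit the information sets from the top down. If the current strategy does not reach $I$, do nothing there. If it reaches $I$ and plays $a_0$, draw an option from $p_{I,a_0}$, independently of earlier draws. The option $\pass$ changes nothing. The option $(a,b)$ replaces the continuation at $I$ with $z_{I,a,b}$. In both cases, the action at $I$ becomes the class of the option. Let $\pi_I^+$ be the strategy just after $I$ is visited, and let $\pi$ be the final strategy. The output is $p\defeq\bbE\,\pi$.

Let $v_{I,a_0}(o)\in[-2,2]$ be the expectation of the following product: the indicator that the process reaches $I$ with action $a_0$, times the immediate change in $u$ that option $o$ would cause. In particular, $v_{I,a_0}(\pass)=0$. The agents of selector $(I,a_0)$ are paid as in their own split, with utility $v_{I,a_0}/2$. This utility depends only on $u$, the proposers at $I$, and agents strictly above $I$. It is therefore unchanged when an agent of that selector switches, and the certificate of the selector remains valid.

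As before, write $u_I(x)\defeq u(x|_I)$. Fix any $\pi_I^0\in\Pi_I$, and pay proposer $(I,a,b)$
\[
\tfrac12\,p[(I,a)]\,\big(u_I(z_{I,a,b})-u_I(\pi_I^0)\big)\in[-1,1].
\]
The classes of the options are fixed, so $p[(I,a)]$ does not depend on the proposers at $I$. All payoffs are affine in $u$.

\textit{Part 3: the certificate.} Consider $\phi=\phi_{(I,a)\to\hat\pi}$. Let $b$ be the action of $\hat\pi$ at $I$, and let $z\defeq z_{I,a,b}$. Let $\chi\defeq\pi[(I,a)]$, which equals $\pi_I^+[(I,a)]$. Then
\[
G_\phi(p,u)=p[(I,a)]\big(u_I(\hat\pi)-u_I(z)\big)
+\bbE\big[\chi\,(u_I(z)-u_I(\pi_I^+))\big]
+\bbE\big[\chi\,(u_I(\pi_I^+)-u_I(\pi))\big].
\]
The first term is twice the gain of proposer $(I,a,b)$ from switching to $\hat\pi$.

We have $\chi=1$ exactly when $I$ is reached and the option drawn has class $a$. So the second term is
\[
\sum_{a_0\in\cA(I)}\ \sum_{o\text{ of class }a}p_{I,a_0}(o)\,\big(v_{I,a_0}((a,b))-v_{I,a_0}(o)\big).
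\]
This is twice the total gain of $\psi_{a\to(a,b)}$ over the selectors at $I$.

When $\chi=1$, all later edits in the subtree of $I$ occur below $(I,a)$. When $\chi=0$, no edit occurs below $(I,a)$. So the third term is
\[
\sum_{J\succ(I,a)}\ \sum_{a_0\in\cA(J)}\ \sum_{o\in O_J}p_{J,a_0}(o)\,\big(v_{J,a_0}(\pass)-v_{J,a_0}(o)\big).
\]
This is twice the total gain of the deviations $\psi_{a'\to\pass}$, over all classes $a'$ and all selectors below $(I,a)$.

Substituting the certificates of the selectors yields a certificate for $\phi$. In case (a) it is exact, there are $O(1)$ agents per information set, and every agent has total weight $O(1)$.

In case (b) there are at most $|\Sigma|$ selectors, and each contributes at most $|\Sigma|^2$ internal gains, with coefficient $2$. The error is therefore at most $2|\Sigma|^3\epsilon'=\epsilon$, and the transfer constant is $O(|\Sigma|^2\cdot|\Sigma|^4)$. Each selector has $O(|\Sigma|^8\log^2(|\Sigma|/\epsilon))$ agents, and there are at most $|\Sigma|^2$ proposers. This gives the stated number of agents. \qed

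\end{document}
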